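\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}

\begin{document}
\title{A Short Proof of the Implicit Channel Capacity of\\ Fully Observed LQG Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The controller of a linear quadratic Gaussian system can send a message to a receiver that watches the state, at the price of a higher control cost. The main theorem of Chen and G\"und\"uz expresses the capacity of this implicit channel by water-filling, for controllable systems with nonsingular process noise whose state both parties observe exactly. It also states that an independent Gaussian signal added to the optimal control is an optimal input. We give a short proof that involves no optimization over policies. One change of variables turns any code into a feedback code for parallel scalar Gaussian channels, and turns its excess control cost into its input energy. A scalar tangent-line inequality then gives the converse. The original formula needs a correction: its basis must diagonalize the cost of the signal as well as its gain. We prove the corrected theorem for all positive semi-definite cost matrices, including the degenerate ones for which the capacity is infinite. We also give a two-dimensional counterexample to the uncorrected formula and determine exactly when that formula holds.
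\end{abstract}

\begin{IEEEkeywords}
Implicit communication, LQG control, feedback capacity, completion of squares, water-filling
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} agent whose motion can be seen is able to communicate by moving. A vehicle can announce a maneuver through its trajectory, and the leader of a group of robots can reveal a destination in the same way. Every such signal is a departure from the best way of carrying out the agent's task, so it has a cost.

Chen and G\"und\"uz \cite{CG} quantify this cost for linear quadratic Gaussian (LQG) systems. Their main result, \cite[Theorem 1]{CG}, concerns a controller and a receiver that both see the state without noise. It gives a water-filling formula for the largest reliable rate $C(V)$ when the control cost may exceed its minimum by $V$. It also gives a separation principle: the optimal input is the usual LQG feedback plus an independent Gaussian signal.

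Most of their proof is devoted to the converse, where the encoder may be any nonlinear function of the message and the past states. They narrow the class of policies three times: to conditionally Gaussian policies, then to those with state-independent covariance, and then to linear ones. This leaves a matrix optimization problem for each horizon, whose limit must be identified and solved. This paper shows that none of these steps is needed. It makes two contributions.

\begin{itemize}
\item[1.] We prove the converse directly for an arbitrary code. Let $s_t$ be the difference between the input applied and the input that the optimal controller would apply in the same state. Whatever the code, the receiver sees $s_t$ through a memoryless Gaussian channel, and the excess control cost is exactly a weighted energy of $s_t$. A single scalar inequality then handles the allocation of energy over time, its allocation over directions, and the dependence of the weights on the horizon.

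\item[2.] We correct the formula. In \cite{CG}, water-filling is performed in an orthonormal eigenbasis of the channel gain, and the off-diagonal entries of the cost matrix in that basis are dropped. The result can be strictly below the capacity (Example~\ref{ex}), so the theorem cannot be proved literally as printed. The same expression is correct in a basis that diagonalizes both matrices, unless some input moves the state at no cost in the last step. In that case the capacity is infinite. Theorem~\ref{thm} thus determines $C(V)$ for every system in the noiseless model of \cite{CG} and every $V\ge0$.
\end{itemize}

The lower bound that \cite{CG} gives for noisy observations is a separate result and is not treated here.

Section~\ref{sec:related} describes the earlier proofs and the origin of our tools, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the theorem and proves achievability. Section~\ref{sec:proofs} proves the cost identity and the converse, and Section~\ref{sec:con} concludes. The Appendix, which the proof does not use, determines when the uncorrected formula is valid.

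\subsection{Notations}
We write $x^t=(x_1,\dots,x_t)$, $[n]=\{1,\dots,n\}$, $b^+=\max(b,0)$ and $\|x\|_P^2=x^\top Px$. The relation $P\preceq P'$ means that $P'-P$ is positive semi-definite, and $P^\dagger$ is the pseudo-inverse of $P$. Mutual information and differential entropy are $\MI$ and $h$. Logarithms are natural, and rates are in nats.

\section{Related Work}\label{sec:related}
The linear Gaussian form of the optimal input, and a log-determinant optimization problem for the capacity, go back to Charalambous, Kourtellaris and Tzortzis \cite{CKT} and Charalambous, Kourtellaris and Loyka \cite{CKL}. The argument in \cite{CKL} starts from a structure theorem for the maximizers of directed information. It shows that they are Gaussian, solves a Lagrangian dynamic program, and passes to the infinite-horizon limit. The input cost there is positive definite. Chen and G\"und\"uz \cite{CG} reach the log-determinant problem through the policy reductions described above, and apply the separation principle to decentralized control in \cite{CG2}. Our correction concerns the solution of that problem in \cite{CG}, not the problem itself.

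Rips and Sabag \cite{RS} study a more general model in which the two parties share noisy measurements. They identify the form of an optimal policy and derive a convex upper bound on the capacity, which reduces to the same log-determinant problem when the state is observed. Jahangiri and Talebi \cite{JT} show that this bound is tight under regularity conditions, for budgets above the minimum cost. Both papers assume a positive definite input cost. All of these approaches characterize an optimal policy on the way to the converse. The proof below avoids that step.

Our tools are classical. The cost identity in Lemma~\ref{lem:cost} is the completion of squares of stochastic control \cite[Ch.~8]{Astrom}. It is a standard way to turn control over a rate-limited link into a distortion problem \cite{TSM,KH}, and its weight matrix appears in the cost constraints of \cite{CG,CKL,RS}. The entropy bound is the Gaussian form of Shannon's argument that feedback does not raise the capacity of a memoryless channel \cite{Shannon,CT}. The tangent-line inequality is the usual optimality condition for water-filling \cite{CT,Telatar}. It is also known that the eigenmodes of a MIMO channel need not be optimal under a weighted power constraint \cite{Loyka}. What we add is the observation that these tools apply to the code itself, together with the correction and the treatment of singular costs.

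\section{System Model and Preliminaries}\label{sec:model}
This section recalls the model of \cite{CG}. We include the short proofs of the standard LQG facts, because the cost matrices may be singular.

\subsection{LQG Control Systems}
The state $x_t\in\mathbb{R}^{d_1}$ and the input $u_t\in\mathbb{R}^{d_2}$ satisfy
\begin{align*}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{align*}
where $(A,B)$ is controllable. The vectors $x_1\sim\mathcal{N}(0,\Psi_x)$ and $w_t\sim\mathcal{N}(0,\Psi_w)$, $t\ge1$, are independent, and $\Psi_w\succ0$. Given $F,G\succeq0$, the control cost is
\begin{align}\label{eq:J}
J_n=\frac1n\,\E\Big[\sum_{t=1}^n\big(\|x_t\|_F^2+\|u_t\|_G^2\big)+\|x_{n+1}\|_F^2\Big].
\end{align}
We index the Riccati recursion by the number of remaining steps. Let $\Gamma_0=F$ and
\begin{align*}
M_k=G+B^\top\Gamma_kB,\qquad K_k=M_k^\dagger B^\top\Gamma_kA,\qquad \Gamma_{k+1}=F+A^\top\Gamma_kA-K_k^\top M_kK_k .
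\end{align*}
If $\Gamma_k\succeq0$, then $\ker M_k\subseteq\ker(\Gamma_kB)$, so $M_kK_k=B^\top\Gamma_kA$. Expanding both sides now shows that, for all $x$ and $u$,
\begin{align}\label{eq:square}
\|x\|_F^2+\|u\|_G^2+\|Ax+Bu\|_{\Gamma_k}^2=\|x\|_{\Gamma_{k+1}}^2+\|u+K_kx\|_{M_k}^2 .
\end{align}
By induction, $\Gamma_k\succeq0$, and $\|x\|_{\Gamma_k}^2$ is the least total cost of $k$ noise-free steps from $x$. This cost is nondecreasing in $k$. It is bounded because $x$ can be steered to $0$. Hence $\Gamma_k$ increases to a limit $\Gamma$, which is the solution of the algebraic Riccati equation used in \cite{CG}. Put
\begin{align*}
M=G+B^\top\Gamma B,\qquad K=M^\dagger B^\top\Gamma A .
\end{align*}
Since $M_k$ increases to $M$, the two have the same kernel for large $k$. Thus $K_k\to K$, and \eqref{eq:square} also holds with the indices $k$ and $k+1$ removed. The minimum of $J_n$, as Lemma~\ref{lem:cost} will confirm, is
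\begin{align}\label{eq:Jstar}
J_n^*=\frac1n\Big[\tr(\Gamma_n\Psi_x)+\sum_{k=0}^{n-1}\tr(\Gamma_k\Psi_w)\Big],
\end{align}
which converges to $J^*=\tr(\Gamma\Psi_w)$.

\subsection{Implicit Communication in LQG Control Systems}
The message $m$ is uniform on $[\lceil e^{nR}\rceil]$ and independent of $(x_1,w^n)$. A code of length $n$ and rate $R$ consists of measurable maps $u_t=u_t(m,x^t)$, $t\in[n]$, and a decoder $\hat m(x^{n+1})$. It is \emph{admissible} if $J_n\le J_n^*+V$. The capacity $C(V)$ is the supremum of the rates for which there are admissible codes with $P_e^{(n)}=P(\hat m\ne m)\to0$. Our converse needs only $\limsup_nJ_n\le J^*+V$, so this long-run form of the constraint gives the same capacity.

Besides Fano's inequality and the basic properties of entropy, we use only Shannon's coding theorem for the scalar Gaussian channel without feedback \cite[Theorem 9.1.1]{CT}, in the following form. Let $y_t=\sqrt\lambda\,a_t+z_t$ with i.i.d.\ standard normal noise, and let $R<\frac12\log(1+\lambda p)$. Then there are codes of rate $R$ whose codewords all satisfy $\sum_{t=1}^na_t^2\le np$ and whose maximal error probability tends to $0$.

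\section{Noiseless Observations at the Controller and the Receiver}\label{sec:main}

\subsection{Capacity}
Two matrices determine the capacity. The matrix $M$ measures the cost of a signal, and $H=B^\top\Psi_w^{-1}B$ measures its strength relative to the noise. Let $r$ be the rank of $H$. Controllability gives $r\ge1$.

\begin{lemma}\label{lem:basis}
There is an invertible matrix $T$ such that
\begin{align*}
T^\top HT=\diag(\lambda_1,\dots,\lambda_{d_2}),\qquad T^\top MT=\diag(\gamma_1,\dots,\gamma_{d_2}),
\end{align*}
where all entries are nonnegative and $\lambda_i>0$ exactly for $i\in[r]$.
\end{lemma}
\begin{IEEEproof}
Both matrices annihilate $\ker(H+M)$. On the orthogonal complement, $H+M$ defines an inner product. The spectral theorem gives a basis of this complement that is orthogonal for both $H+M$ and $H$, and hence for $M$. Append a basis of the kernel and reorder.
\end{IEEEproof}

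Fix any such $T$. Call $v\in\mathbb{R}^{d_2}$ a \emph{free direction} if $Bv\ne0$ and $M_0v=(G+B^\top FB)v=0$. There is none if $G\succ0$ or $F\succ0$. There is also none if $M_0$ is invertible, as the Riccati recursion written in \cite{CG} requires. Since $M_0\preceq M$, every $v$ with $\|v\|_M^2=0<\|v\|_H^2$ is free. In particular, column $i\in[r]$ of $T$ is free if $\gamma_i=0$.

\begin{theorem}\label{thm}
Consider the system of Section~\ref{sec:model}, and let $V\ge0$.
\begin{itemize}
\item[(i)] If there is no free direction, then
\begin{align}\label{eq:W}
C(V)=W\triangleq\frac12\sum_{i=1}^r\log(1+\phi_i\lambda_i),\qquad \phi_i=\Big(\frac{\alpha}{\gamma_i}-\frac1{\lambda_i}\Big)^+,
\end{align}
where $\alpha>0$ is chosen so that $\sum_{i=1}^r\gamma_i\phi_i=\sum_{i=1}^r(\alpha-\gamma_i/\lambda_i)^+=V$. Every rate below $W$ is achieved by codes of the form $u_t=-Kx_t+s_t(m)$.

Moreover, let $s_t$ be i.i.d.\ $\mathcal{N}(0,\Phi)$ and independent of $(x_1,w^n)$, with $\Phi=T\diag(\phi_1,\dots,\phi_r,0,\dots,0)T^\top$. Then the input $u_t=-Kx_t+s_t$ is optimal: it has $\MI(s^n;x^{n+1})=nW$ and $\limsup_nJ_n\le J^*+V$.
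\item[(ii)] If there is a free direction, and in particular if $\gamma_i=0$ for some $i\in[r]$, then $C(V)=\infty$.
\end{itemize}
\end{theorem}

For a scalar system with $F+G>0$, take $T=1$. Then $\phi_1=V/(G+B^2\Gamma)$ and $\lambda_1=B^2/\Psi_w$, which gives \cite[Theorem 2]{CG}:
\begin{align*}
C(V)=\frac12\log\Big(1+\frac{V}{J^*+B^{-2}G\Psi_w}\Big).
\end{align*}

The formula in \cite[Theorem 1]{CG} is \eqref{eq:W} with two substitutions. The matrix $T$ is replaced by an orthogonal $U$ that diagonalizes $H$, and $\gamma_i$ is replaced by the $i$-th diagonal entry of $\hat\Gamma=U^\top MU$. If $\hat\Gamma$ is diagonal, we may take $T=U$, and the two formulas coincide. The clause of \cite{CG} that $C(V)=\infty$ when $\hat\Gamma(i,i)=0$ for some $i\in[r]$ is contained in (ii). In general, however, the off-diagonal entries of $\hat\Gamma$ matter, because correlating the components of the signal can lower its cost.

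\begin{example}\label{ex}
Let $A=0$, $B=I$, $\Psi_w=\diag(1,\frac14)$, $F=G=\left[\begin{smallmatrix}1&1\\1&4\end{smallmatrix}\right]$ and $V=2$. Then $K=0$, $M=2F$ and $H=\diag(1,4)$, so $U=I$ up to signs and order. Both ratios $\hat\Gamma(i,i)/H(i,i)$ equal $2$. The formula of \cite{CG} therefore has water level $3$ and value $\log\frac32\approx0.405$.

Now let $v=(2,-1)^\top$, so that $\|v\|_M^2=\|v\|_H^2=8$. Send $u_t=a_tv$ with a scalar code of power $\frac14$. The excess cost is at most $2$ and the signal-to-noise ratio is $2$. Hence $C(2)\ge\frac12\log3\approx0.549$. Theorem~\ref{thm}, with the columns of $T$ equal to $(2,\mp1)^\top$, shows that this is the capacity.
\end{example}

Both directions of the proof rest on the next lemma, which holds for every policy.

\begin{lemma}\label{lem:cost}
Let $m$ be any random variable independent of $(x_1,w^n)$, and let each $u_t$ be a measurable function of $(m,x^t)$. Then
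\begin{align}
J_n&=J_n^*+\frac1n\sum_{t=1}^n\E\|u_t+K_{n-t}x_t\|_{M_{n-t}}^2,\label{eq:exact}\\
J_n&\le J^*+\frac1n\tr(\Gamma\Psi_x)+\frac1n\sum_{t=1}^n\E\|u_t+Kx_t\|_M^2.\label{eq:stat}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Section~\ref{sec:cost}.
\end{IEEEproof}

\subsection{Channel Translation}
By Lemma~\ref{lem:basis}, the columns of $\Psi_w^{-1/2}BT$ are orthogonal and have squared lengths $\lambda_i$. Normalize the first $r$ of them and complete them to an orthogonal $d_1\times d_1$ matrix $Q$. For any policy and any fixed gain $L$, define
\begin{align}\label{eq:change}
a_t=T^{-1}(u_t+Lx_t),\qquad y_t=Q^\top\Psi_w^{-1/2}\big(x_{t+1}-(A-BL)x_t\big),\qquad z_t=Q^\top\Psi_w^{-1/2}w_t .
\end{align}
Since $x_{t+1}-(A-BL)x_t=BTa_t+w_t$, we have
\begin{align}\label{eq:parallel}
y_{t,i}=\sqrt{\lambda_i}\,a_{t,i}+z_{t,i}\quad(i\le r),\qquad y_{t,i}=z_{t,i}\quad(r<i\le d_1).
\end{align}
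Here $z_t\sim\mathcal{N}(0,I)$ is independent of $(m,x^t)$. Given $x^t$, each of $y_t$ and $x_{t+1}$ determines the other. We take $L=K$ for achievability and $L=K_{n-t}$ for the converse.

\subsection{Achievability Proof}
\emph{Part (i).} If $V=0$, then $W=0$, and the optimal controller with a single message is admissible. Let $V>0$ and $0<R<W$. Choose $\theta<1$ close enough to $1$ that $R$ is a sum of positive rates $R_i<\frac12\log(1+\theta\phi_i\lambda_i)$, one for each $i$ with $\phi_i>0$. Split the message accordingly. Let $(a_{t,i})_{t\in[n]}$ be the codeword for part $i$ in a scalar code of rate $R_i$ and power $\theta\phi_i$, and set the other coordinates of $a_t$ to zero.

Apply $u_t=-Kx_t+Ta_t$. The receiver computes $y^n$ and decodes each channel in \eqref{eq:parallel} separately, so $P_e^{(n)}\to0$. By \eqref{eq:stat},
\begin{align*}
J_n\le J^*+\tfrac1n\tr(\Gamma\Psi_x)+\theta V,
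\end{align*}
which is below $J_n^*+V$ for large $n$. Hence $C(V)\ge W$.

For the Gaussian input in the theorem, $\E\|s_t\|_M^2=V$, so \eqref{eq:stat} gives the bound on the cost. The variables $a_{t,i}\sim\mathcal{N}(0,\phi_i)$ are independent, and $x^{n+1}$ is an invertible function of $(x_1,y^n)$. Thus \eqref{eq:parallel} gives $\MI(s^n;x^{n+1})=\MI(a^n;y^n)=nW$.

\emph{Part (ii).} Let $v$ be free. Apply $u_t=-K_{n-t}x_t$ for $t<n$, and $u_n=-K_0x_n+nmv$. Then $J_n=J_n^*$ by \eqref{eq:exact}. The receiver computes $x_{n+1}-(A-BK_0)x_n=nmBv+w_n$. Nearest-neighbor decoding fails only if $\|w_n\|\ge n\|Bv\|/2$. The probability of this event tends to $0$ and does not depend on $R$, so $C(V)=\infty$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:cost}}\label{sec:cost}
\begin{IEEEproof}
The noise $w_t$ has mean zero and is independent of $(x_t,u_t)$. Conditioning on $(x_t,u_t)$ and using \eqref{eq:square} with $k=n-t$ gives
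\begin{align*}
\E\big[\|x_t\|_F^2+\|u_t\|_G^2+\|x_{t+1}\|_{\Gamma_k}^2\big]=\E\|x_t\|_{\Gamma_{k+1}}^2+\E\|u_t+K_kx_t\|_{M_k}^2+\tr(\Gamma_k\Psi_w).
\end{align*}
Substitute this into \eqref{eq:J} for $t=n,n-1,\dots,1$ in turn, and compare with \eqref{eq:Jstar}. The result is \eqref{eq:exact}. All terms are nonnegative and nothing is subtracted, so no moment assumption is needed. For \eqref{eq:stat}, raise the terminal weight in \eqref{eq:J} from $F$ to $\Gamma$ and repeat the argument with $\Gamma$, $M$ and $K$.
\end{IEEEproof}

\subsection{Converse Proof of Theorem \ref{thm}}
\begin{IEEEproof}
Assume that there is no free direction. Then $M_0v=0$ forces $Gv=0$ and $Bv=0$, and so $Mv=0$. Since $M_0\preceq M_k\preceq M$, all these matrices have the same kernel and are positive definite on its orthogonal complement. As $M_k\to M$, there are numbers $c_k\ge1$ with
\begin{align*}
M\preceq c_kM_k,\qquad c_k\to1 .
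\end{align*}

Take any code with $J_n<\infty$. Define $a_t$ and $y_t$ by \eqref{eq:change} with $L=K_{n-t}$, and put $p_{t,i}=\E[a_{t,i}^2]/c_{n-t}$ for $i\in[r]$. Since $\sum_{i\le r}\gamma_ia_{t,i}^2\le\|Ta_t\|_M^2\le c_{n-t}\|Ta_t\|_{M_{n-t}}^2$, identity \eqref{eq:exact} gives
\begin{align}\label{eq:energy}
\sum_{t=1}^n\sum_{i=1}^r\gamma_ip_{t,i}\le n(J_n-J_n^*).
\end{align}
In particular, $y_t$ has finite second moments. The vector $a_t$ is a function of $(m,x^t)$, so \eqref{eq:parallel} gives
\begin{align}\label{eq:info}
\MI(m;x_{t+1}|x^t)=h(y_t|x^t)-h(z_t)\le\sum_{i=1}^{d_1}\big[h(y_{t,i})-h(z_{t,i})\big]\le\frac12\sum_{i=1}^r\log(1+c_{n-t}\lambda_ip_{t,i}),
\end{align}
where the last step uses $h(Y)\le\frac12\log(2\pi e\,\E Y^2)$.

Next, for $c\ge1$ and $p\ge0$,
\begin{align}\label{eq:tangent}
\log(1+c\lambda_ip)\le\log c+\log(1+\lambda_ip)\le\log c+\log(1+\lambda_i\phi_i)+\frac{\gamma_i}{\alpha}(p-\phi_i).
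\end{align}
Indeed, the concave function $\log(1+\lambda_ip)$ lies below its tangent at $\phi_i$. The slope $\lambda_i/(1+\lambda_i\phi_i)$ of this tangent equals $\gamma_i/\alpha$ if $\phi_i>0$. If $\phi_i=0$, the slope is at most $\gamma_i/\alpha$ and $p-\phi_i\ge0$.

Insert \eqref{eq:tangent} into \eqref{eq:info} and sum over $t$. Using $\MI(m;x_1)=0$, \eqref{eq:energy} and $\sum_i\gamma_i\phi_i=V$, together with Fano's inequality, we obtain
\begin{align*}
(1-P_e^{(n)})R-\frac{\log2}{n}\le\frac1n\MI(m;x^{n+1})\le W+\frac{J_n-J_n^*-V}{2\alpha}+\frac{r}{2n}\sum_{k=0}^{n-1}\log c_k .
\end{align*}
The last term tends to $0$ because $c_k\to1$. Thus $P_e^{(n)}\to0$ forces $R\le W$ for admissible codes, and more generally whenever $\limsup_nJ_n\le J^*+V$.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{sec:con}
When the input is measured from the optimal control, a fully observed LQG system is a memoryless Gaussian channel with feedback, and the excess control cost is a weighted input energy. This accounts for both the water-filling formula and the separation principle. It also shows why the water-filling basis must diagonalize the cost together with the gain.

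The argument depends on the receiver being able to subtract $(A-BL)x_t$, which it cannot do from noisy observations. We leave open whether a similar change of variables shortens the proofs for shared noisy measurements \cite{RS,JT}, or gives a tight converse when the two parties have different measurements.

\section*{Appendix}
This appendix recovers the log-determinant expression of \cite{CKT,CKL,CG} from Theorem~\ref{thm} and determines when the formula printed in \cite{CG} equals it.

Let $U$ be orthogonal with $U^\top HU=\hat\Lambda=\diag(\hat\lambda_i)$, the positive entries coming first, and let $\hat\Gamma=U^\top MU$. Let $\hat W$, $\hat\phi_i$ and $\hat\alpha$ be given by \eqref{eq:W} with $\hat\lambda_i$ and $\hat\Gamma(i,i)$ in place of $\lambda_i$ and $\gamma_i$. Thus $\hat W$ is the value stated in \cite{CG}. Put $\hat\phi_i=0$ for $i>r$, and $D=\diag\big(\hat\lambda_i/(1+\hat\lambda_i\hat\phi_i)\big)$.

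\begin{proposition}
If there is no free direction and $V>0$, then
\begin{align}\label{eq:logdet}
C(V)=\max\big\{\tfrac12\log\det(I+HS):\ S\succeq0,\ \tr(MS)\le V\big\}.
\end{align}
Moreover, $\hat W\le C(V)$, with equality if and only if $\hat\alpha D\preceq\hat\Gamma$. In that case the covariance $U\diag(\hat\phi_i)U^\top$ of \cite{CG} is a maximizer.
\end{proposition}
\begin{IEEEproof}
Write $S=TXT^\top$. The constraint becomes $\sum_i\gamma_iX(i,i)\le V$. By Hadamard's inequality, the objective is at most $\frac12\sum_{i\le r}\log(1+\lambda_iX(i,i))$, and this is at most $W$ by \eqref{eq:tangent} with $c=1$. The choice $S=\Phi$ attains $W$, which proves \eqref{eq:logdet}.

Now write $S=UXU^\top$. The objective is the concave function $\frac12\log\det(I+\hat\Lambda^{1/2}X\hat\Lambda^{1/2})$, and the constraint is $\tr(\hat\Gamma X)\le V$. The point $X_0=\diag(\hat\phi_i)$ is feasible, with value $\hat W$ and gradient $D/2$, and $\tr(DX_0)=V/\hat\alpha$. So $X_0$ is a maximizer if and only if $\hat\alpha\tr(DX)\le V$ for all $X\succeq0$ with $\tr(\hat\Gamma X)\le V$. This condition follows from $\hat\alpha D\preceq\hat\Gamma$. Conversely, applying it to the positive multiples of $vv^\top$ gives $\hat\alpha\,v^\top Dv\le v^\top\hat\Gamma v$ for every $v$.
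\end{IEEEproof}

If $\hat\phi_i>0$ for all $i\in[d_2]$, then $\hat\Gamma-\hat\alpha D$ has zero diagonal. In that case the printed formula is correct exactly when $\hat\Gamma$ is diagonal.

Two cases remain. If $V=0$ and there is no free direction, then $\hat W=C(0)=0$. If there is a free direction, then $C(V)=\infty$, and the printed formula gives this value exactly when $\hat\Gamma(i,i)=0$ for some $i\in[r]$.

\end{document}
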